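\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[margin=27mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}\newcommand{\ind}{\mathbf1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RD}{\operatorname{RD}}\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cx}{\preceq_{\rm cx}}
\newcommand{\RR}{\mathcal R}\newcommand{\II}{\mathcal I}
\newcommand{\GG}{\mathcal G}\newcommand{\eps}{\varepsilon}
\title{The Bernoulli theorem for invariant couplings\\characterizes amenability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
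\begin{abstract}
We pair a finite-valued invariant random field on a countable group with an i.i.d.\ symmetric field having log-concave tails, and maximize the one-site correlation over invariant couplings. We prove that the decomposition theorem for this prescribed-law functional, in its Bernoulli or capped-exponential form, holds exactly when the group is amenable. On every nonamenable group we determine the loss to first order. Among fields bounded by one whose pairing with signs is at most $\delta$, the largest cost of an optimal $\ell_1$-plus-Gaussian decomposition is $(1+o(1))\delta\sqrt{2\log(1/\delta)}$ as $\delta\to0$, the same as without decomposing. The rate-distortion formula holds on amenable groups with entropy rates. On nonamenable groups it fails for every nonnegative notion of information that is unchanged by relabelling. The invariant subgaussian comparison for bounded fields also characterizes amenability. The amenable statements are deduced from known finite-dimensional theorems. The nonamenable statements rest on Kesten's criterion and do not require a free subgroup.
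\end{abstract}
\tableofcontents
\clearpage

\section{The theorems and the plan of the proof}
Let $\Gamma$ be a countable group with identity $o$. A random field $X=(X_g)_{g\in\Gamma}$ is \emph{invariant} if every translate $(X_{\gamma g})_g$ has the law of $X$. It is \emph{mixing} if, in addition, the covariance of any bounded function of $X$ and any bounded function of $(X_{\gamma g})_g$ tends to zero as $\gamma$ leaves finite sets. It is \emph{finite-valued} if $X_o$ takes finitely many values. A coupling of two fields is invariant if the pair is an invariant field.

A centered square-integrable scalar $A$ and the field of its independent copies are denoted by the same letter. For a real invariant field with $\E X_o^2<\infty$, put
\begin{equation}\label{pairing}
B_A^\Gamma(X)=\sup\E X_oA_o,
\end{equation}
where the supremum runs over invariant couplings of the two prescribed laws.

A \emph{source} is a symmetric scalar $Y$, not identically zero, for which $u\mapsto-\log\PP(|Y|\ge u)$ is convex on $[0,\infty)$. Its quantile function $q_Y(p)=\sup\{u:\PP(|Y|\ge u)\ge e^{-p}\}$ is positive, nondecreasing and concave on $(0,\infty)$. With $E$ a mean-one exponential,
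\begin{equation}\label{quantile}
|Y|\overset d=q_Y(E),\qquad q_Y(ap)\le aq_Y(p)\quad(a\ge1).
\end{equation}
The main examples are the sign $\eps$, the standard Gaussian $G$, the exponential $Z=\eps E$, and the capped exponential $\xi^\beta=\eps\min(E,\beta)$. For $\beta>0$ define
\begin{equation}\label{J}
J_{\beta,Y}^\Gamma(X)=\inf_V\{\beta\E|X_o-V_o|+B_Y^\Gamma(V)\},
\end{equation}
where $V$ is any square-integrable field invariantly coupled with $X$.

Suppose for a moment that $\Gamma$ is finite and $X$ is uniform on an orbit. Then $|\Gamma|B_Y^\Gamma(X)$ is the expected supremum of the canonical process over that orbit. The invariant variational bound of Bednorz, Martynek and Meller \cite[Proposition 3.3]{BMM} gives $J^\Gamma_{\beta,Z}(X)\asymp B^\Gamma_{\xi^\beta}(X)$ for $\beta\ge1$, and the Bernoulli theorem \cite{BL} gives $J^\Gamma_{1,G}(X)\asymp B^\Gamma_\eps(X)$. The constants do not depend on the group, and both sides make sense when it is infinite. We ask for which groups the comparison persists.

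\begin{theorem}\label{main}
Let $W$ be a bounded source, $\beta=\|W\|_\infty$, and let $Y$ be an unbounded source.
\begin{enumerate}
\item[(a)] If $\Gamma$ is amenable, then every finite-valued invariant field satisfies
\[
C^{-1}B_W^\Gamma(X)\le J^\Gamma_{\beta,Y}(X)\le CB_W^\Gamma(X).
\]
Here $C$ depends only on the laws of $W$ and $Y$. It is universal for $(W,Y)=(\xi^\beta,Z)$, $\beta\ge1$.
\item[(b)] If $\Gamma$ is nonamenable, then, as $\delta\downarrow0$ and uniformly in $\Gamma$,
\begin{equation}\label{sharp}
\sup\{J^\Gamma_{\beta,Y}(X):|X_o|\le1,\ B_W^\Gamma(X)\le\delta\}
=(1+o(1))\,\frac\delta\beta\,q_Y\Bigl(\log\frac1\delta\Bigr).
\end{equation}
The supremum may be taken over all invariant fields or only over mixing fields with values in $\{-1,0,1\}$. The same formula holds with $B_Y^\Gamma$ in place of $J^\Gamma_{\beta,Y}$.
\end{enumerate}
\end{theorem}
Since $q_Y$ is unbounded, the comparison in (a) characterizes amenability. The last assertion says that, in the worst case, no decomposition improves to first order on the choice $V=X$.

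We turn to the rate-distortion formula. An \emph{information functional} $\II$ assigns a value in $[0,\infty]$ to the law of each invariant self-coupling $(X,X')$ of a finite-valued field. Its only required property is that applying one injective map to all values of $X$ and $X'$ leaves it unchanged. For a nondecreasing cost $\psi:[0,\infty)\to[0,\infty]$, set
\begin{equation}\label{R}
\RR^{\II}_\psi(X)=\int_0^\infty\inf_{(X,X')}\bigl\{\II(X,X')+\E\psi(|X_o-X_o'|/t)\bigr\}\,dt,
\end{equation}
with the infimum over invariant self-couplings. The basic example is
\[
\bar I(X,X')=2\bar H(X)-\bar H(X,X'),\qquad \bar H(X)=\inf_K H(X_K)/|K|,
\]
where $H$ is Shannon entropy and $X_K$ is the restriction to a nonempty finite set $K$.

For a source with $q_Y(1)=1$, let $\Phi(u)=u^2$ on $[0,1]$ and $\Phi(u)=-2\log\PP(|Y|\ge u)-1$ for $1<u<\|Y\|_\infty$. The slope cost of \cite{HWW,BMM} is
\[
\Psi(r)=\int_0^{\|Y\|_\infty}\Phi_+'(s)\ind_{\{\Phi_+'(s)<r\}}\,ds.
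\]
It is nondecreasing and equals $r^2/4$ on $[0,2]$.

\begin{theorem}\label{rd}
Let $Y$ be a source with $q_Y(1)=1$.
\begin{enumerate}
\item[(a)] If $\Gamma$ is amenable, then $B_Y^\Gamma(X)\asymp\RR_\Psi^{\bar I}(X)$ for all finite-valued invariant $X$, with universal constants.
\item[(b)] Suppose that $\Gamma$ is nonamenable, and let $\tau$ exchange $-1$ and $0$ and fix $1$. For every $C$ there is a mixing field with values in $\{-1,0,1\}$ such that $B_Y^\Gamma(\tau X)>CB_Y^\Gamma(X)$. Consequently, no information functional $\II$ and nondecreasing cost $\psi$ give $B_Y^\Gamma\asymp\RR_\psi^{\II}$ on these fields, even with constants depending on $\Gamma$ and $Y$.
\end{enumerate}
\end{theorem}

For the dual statement, say that $U$ is \emph{invariantly dominated} by a source $Y$ if $\E[CY_o\mid U]=U_o$ for some $C>0$ and some invariant coupling. Say that $U$ is \emph{subgaussian} if $\E e^{\ip aU}\le e^{C\|a\|_2^2}$ for some $C$ and all finitely supported $a$.

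\begin{theorem}\label{dual}
For a bounded invariant field $U$, each of the following properties implies the next:
\begin{enumerate}
\item[(i)] $U$ is invariantly dominated by $\eps$;
\item[(ii)] $U$ is invariantly dominated by $G$;
\item[(iii)] $U$ is subgaussian.
\end{enumerate}
If $\Gamma$ is amenable, they are equivalent. If $\Gamma$ is nonamenable, both implications are strict, already for bounded mixing fields.
\end{theorem}

Section~\ref{amenable} obtains the amenable statements by averaging three finite-dimensional results, which are stated there. The main work is in Sections~\ref{forest}--\ref{riesz}. We show that on a nonamenable group invariance can force the source to be nearly independent of each member of a prescribed list of binary functions of the index, while leaving it free to depend on them jointly. We then choose a list which restricts signs much more than it restricts an unbounded source. Section~\ref{finish} combines the two steps. The group-theoretic input to this part is Kesten's criterion \cite{Kesten}.

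\section{Gluing, mass transport, and truncation}\label{prelim}
If $(A,X)$ and $(X,A')$ are invariant, sampling $A$ and $A'$ conditionally independently given $X$ produces an invariant triple. We call this \emph{gluing over $X$}. We also use the mass-transport principle \cite{BLPS}: if $T(v,w)$ is a bounded equivariant function of an invariant random object, and vanishes unless $v^{-1}w$ lies in a fixed finite set, then
\begin{equation}\label{mtp}
\E\sum_wT(o,w)=\E\sum_vT(v,o).
\end{equation}
Indeed, $\E T(o,w)=\E T(w^{-1},o)$. We write $\cx$ for convex order.

\begin{lemma}\label{calculus}
For centered square-integrable scalars $A,A'$ on one probability space,
\begin{equation}\label{rules}
B^\Gamma_{A+A'}\le B^\Gamma_A+B^\Gamma_{A'},\qquad
A\cx A'\ \Longrightarrow\ B^\Gamma_A\le B^\Gamma_{A'}.
\end{equation}
If $A$ is symmetric and $Y$ is a source, then
\begin{equation}\label{signs}
\E|A|\,B^\Gamma_\eps\le B^\Gamma_A,\qquad
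B^\Gamma_A\le\|A\|_\infty B^\Gamma_\eps\ \text{ for bounded }A,\qquad
B^\Gamma_Y\le2q_Y(1)B^\Gamma_Z.
\end{equation}
\end{lemma}
\begin{proof}
For the first rule, sample $(A_g,A_g')$ given its sum, independently at each site. For the second, apply at each site a martingale kernel from $A$ to $A'$ \cite{Strassen}. Both operations preserve invariance.

For symmetric scalars, stochastic order of the magnitudes implies convex order, and conditioning on the sign gives $(\E|A|)\eps\cx A$. This proves the first two bounds in \eqref{signs}. By \eqref{quantile}, $q_Y(E)\le q_Y(1)(1+E)$. Hence $B^\Gamma_Y\le q_Y(1)(B^\Gamma_\eps+B^\Gamma_Z)$, and $B^\Gamma_\eps\le B^\Gamma_Z$.
\end{proof}

\begin{lemma}[Lower bound for decompositions]\label{witness}
If $(X,Y)$ is an invariant coupling and $|\E[Y_o\mid X]|\le\beta$, then $J^\Gamma_{\beta,Y}(X)\ge\E X_oY_o$.
\end{lemma}
\begin{proof}
Glue a competitor $V$ to $Y$ over $X$. Then $\E[Y_o\mid X,V]=\E[Y_o\mid X]$, so
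\[
\E X_oY_o=\E\bigl[(X_o-V_o)\E[Y_o\mid X]\bigr]+\E V_oY_o\le\beta\E|X_o-V_o|+B_Y^\Gamma(V).\qedhere
\]
\end{proof}

\begin{lemma}[Truncation]\label{truncation}
Let $W,Y$ be sources, $|X_o|\le1$, and $p\ge p_0\ge1$. Then
\begin{equation}\label{trunc}
B_Y^\Gamma(X)\le\Bigl(\frac{q_Y(p_0)}{\E|W|}+\frac{q_Y(p)}{q_W(p_0)}\Bigr)B_W^\Gamma(X)+\frac{q_Y(p)}pe^{-p}.
\end{equation}
In particular,
\begin{equation}\label{crude}
B^\Gamma_\eps(X)\le\delta\le e^{-1}\quad\Longrightarrow\quad B_Y^\Gamma(X)\le3q_Y(1)\,\delta\log(1/\delta).
\end{equation}
\end{lemma}
\begin{proof}
Write $\eps q_Y(E)=A_1+A_2+A_3$, where $A_1=\eps q_Y(E\wedge p_0)$ and $A_1+A_2=\eps q_Y(E\wedge p)$. Then
\[
|A_1|\le q_Y(p_0),\qquad
|A_2|\le q_Y(p)\ind_{\{E>p_0\}}\le\frac{q_Y(p)}{q_W(p_0)}q_W(E),\qquad
|A_3|\le\frac{q_Y(p)}p(E-p)_+.
\]
Apply Lemma~\ref{calculus} to the first two terms, and use $B^\Gamma_{A_3}(X)\le\E|A_3|$. For \eqref{crude}, take $W=\eps$, $p_0=1$ and $p=\log(1/\delta)$.
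\end{proof}

\section{F\o lner averages and the amenable case}\label{amenable}
\subsection{Finite-dimensional input}
For a finitely supported random vector $S$ in $\R^d$, let $B_Y(S)$ be the supremum of $\E\ip Sy$ over all couplings with a vector $y$ of independent copies of $Y$. Put
\[
\RD_S(t)=\min\Bigl\{I(S;S')+\sum_i\E\Psi(|S_i-S_i'|/t)\Bigr\},
\]
where the minimum is over self-couplings and $I$ is mutual information. We use three results, all with universal constants.

First, if $q_Y(1)=1$, then by \cite{HWW} or \cite[Theorem 1.1]{BMM},
\begin{equation}\label{input1}
B_Y(S)\asymp\int_0^\infty\RD_S(t)\,dt.
\end{equation}
Second, for $1\le\beta<\infty$,
\begin{equation}\label{input2}
\inf_{v:\R^d\to\R^d}\{\beta\E\|S-v(S)\|_1+B_Z(v(S))\}\le CB_{\xi^\beta}(S).
\end{equation}
This is the clipped-code estimate of \cite[Section 5]{BMM} combined with the lower bound of \cite[Section 4]{BMM}. Third, by \cite[Theorem 2.3]{BM}, a bounded random vector $S$ satisfying $\E e^{\ip aS}\le\prod_i\cosh(2a_i)$ for all $a$ has a coupling with independent signs such that
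\begin{equation}\label{input3}
\E[C\eps_i\mid S]=S_i\qquad(i\le d).
\end{equation}

\subsection{Passage to the group}
Let $\Gamma$ be amenable, and choose finite sets $F_n$ with $|F_ns\triangle F_n|=o(|F_n|)$ for every $s\in\Gamma$. Suppose that two invariant fields are coupled on $F_n$. Extend the coupling to $\Gamma$ by sampling each field, independently, given its restriction. Translate the resulting pair by an independent uniform $\gamma\in F_n$, and call its law $\pi_n$. The marginals of $\pi_n$ are fixed, so the sequence is tight. By the F\o lner property every weak limit point $\pi$ is an invariant coupling. We call $\pi$ an \emph{averaged limit}.

\begin{proposition}\label{limits}
For a finite-valued invariant field $X$ on an amenable group and a source $Y$,
\[
\frac{B_Y(X_{F_n})}{|F_n|}\longrightarrow B_Y^\Gamma(X).
\]
If $q_Y(1)=1$, then also $|F_n|^{-1}\int_0^\infty\RD_{X_{F_n}}(t)\,dt\to\RR^{\bar I}_\Psi(X)$.
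\end{proposition}
\begin{proof}
Restricting an invariant coupling gives $B^\Gamma_Y(X)\le B_Y(X_{F_n})/|F_n|$. Conversely, start from optimal couplings on $F_n$. Under $\pi_n$ we have $\E X_oY_o=B_Y(X_{F_n})/|F_n|$. These products are uniformly integrable, so the expectations converge along any subsequence defining an averaged limit. This proves the first assertion.

Let $P$ be a field with a fixed finite alphabet, not necessarily invariant, and let $K$ be finite. Each point of $F_n$ belongs to exactly $|K|$ of the sets $\gamma K$, $\gamma\in F_nK^{-1}$. Shearer's inequality \cite{CGFS} gives, uniformly in $P$,
\begin{equation}\label{shearer}
|K|H(P_{F_n})\le\sum_{\gamma\in F_nK^{-1}}H(P_{\gamma K})\le\sum_{\gamma\in F_n}H(P_{\gamma K})+o(|F_n|).
\end{equation}
For invariant $P$ this yields $H(P_{F_n})/|F_n|\to\bar H(P)$. Write $r(t)$ for the integrand of $\RR^{\bar I}_\Psi(X)$, and $r_n(t)=\RD_{X_{F_n}}(t)/|F_n|$. Restricting invariant self-couplings shows that $\limsup r_n(t)\le r(t)$.

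For the reverse bound, extend minimizers on $F_n$ to pairs $P^n$. Pass to a subsequence on which $r_n(t)$ tends to its lower limit and $\pi_n\to\pi$. By \eqref{shearer} and concavity of entropy,
\[
\frac{H(P^n_{F_n})}{|F_n|}\le\frac{H(\pi_n|_K)}{|K|}+o(1).
\]
Let $n\to\infty$ and infimize over $K$. The upper limit of the left side is at most $\bar H(\pi)$, so the normalized informations have lower limit at least $\bar I(\pi)$. The normalized cost is $\E_{\pi_n}\Psi(|X_o-X_o'|/t)$, which is lower semicontinuous in $\pi_n$ even if $\Psi$ takes infinite values. Thus $r_n(t)\to r(t)$.

Finally, the diagonal coupling gives $r_n(t)\le H(X_o)$. If $\Delta$ is the diameter of the alphabet, the independent coupling gives $r_n(t)\le\Delta^2/(4t^2)$ for $t\ge\Delta/2$. Dominated convergence applies.
\end{proof}

Theorem~\ref{rd}(a) follows from this proposition and \eqref{input1}.

\begin{proof}[Proof of Theorem~\ref{main}(a)]
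Gluing gives $B_W^\Gamma(X)\le\beta\E|X_o-V_o|+B_W^\Gamma(V)$ for every competitor $V$. Moreover $B_W^\Gamma\le(\beta/\E|Y|)B_Y^\Gamma$ by \eqref{signs}, and $B^\Gamma_{\xi^\beta}\le B^\Gamma_Z$ by \eqref{rules}. This proves the lower bound.

For a finite $F\subset\Gamma$ and a map $v:\R^F\to\R^F$, define
\[
V_g=\frac1{|F|}\sum_{f\in F}v_f\bigl((X_{gf^{-1}f'})_{f'\in F}\bigr).
\]
The pair $(X,V)$ is invariant. Glue it over $V$ to any invariant coupling $(V,Z)$, and translate the term indexed by $f$ by that element. We obtain
\[
\E|X_o-V_o|\le\frac{\E\|X_F-v(X_F)\|_1}{|F|},\qquad
\E V_oZ_o=\frac{\E\ip{v(X_F)}{Z_F}}{|F|}\le\frac{B_Z(v(X_F))}{|F|}.
\]
Take $F=F_n$. By \eqref{input2} and Proposition~\ref{limits}, $J^\Gamma_{\beta,Z}(X)\le CB^\Gamma_{\xi^\beta}(X)$ for $\beta\ge1$. For general sources, \eqref{signs} gives $J^\Gamma_{\beta,Y}\le\max\{\beta,2q_Y(1)\}J^\Gamma_{1,Z}$ and $B^\Gamma_{\xi^1}\le B_W^\Gamma/\E|W|$.
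\end{proof}

\begin{proof}[Proof of the implications and the equivalence in Theorem~\ref{dual}]
On any group, multiplying the signs by independent Gaussian magnitudes shows that (i) implies (ii). Conditional Jensen shows that (ii) implies (iii).

Assume (iii) on an amenable group. Rescale so that $|U_o|\le1$ and $\E e^{\ip aU}\le e^{\|a\|_2^2/2}$. Then
\[
\E e^{\ip aU}\le\exp\Bigl(\sum_{|a_g|>1}|a_g|+\frac12\sum_{|a_g|\le1}a_g^2\Bigr)\le\prod_g\cosh(2a_g).
\]
Average the couplings \eqref{input3} for $S=U_{F_n}$. Under each $\pi_n$ we have $\E[(C\eps_o-U_o)f(U)]=0$ for all bounded continuous $f$. This passes to an averaged limit and proves (i).
\end{proof}

\section{Sparse forests in a nonamenable group}\label{forest}
From now on $\Gamma$ is nonamenable. Some finite symmetric set generates a nonamenable subgroup; let $\nu_0$ be uniform on that set. Kesten's criterion \cite{Kesten} gives $0<\rho<1$ with $\|\nu_0^{*j}\|_2\le\rho^j$ for all $j$.

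Fix $m\ge1$ and $0<\lambda\le1$. Let $F\subset\Gamma$ have $N$ elements, where $N^4\ge2m$. We call $vF$ the \emph{tile} of $v$. Take the least $\ell$ with $\rho^\ell\le N^{-5}$, and put $\nu=\nu_0^{*\ell}$ and $K=\supp\nu^{*2}$. Then
\begin{equation}\label{walk}
\|\nu^{*j}\|_2\le N^{-5j},\qquad |K|\le N^{c_0},
\end{equation}
with $c_0$ depending only on $\nu_0$.

Form a random bipartite graph $\GG$ on \emph{centres} $v\in\Gamma$ and \emph{hubs} $(a,\alpha)\in\Gamma\times\{1,\ldots,m\}$. We call $\alpha$ the type of the hub. Join $v$ to $(a,\alpha)$ with probability $N^3\nu(v^{-1}a)\le N^{-2}$. Declare each centre active with probability $\lambda/N$, and each hub active with probability $N^{-2}$. All these choices are independent. A centre $v$ is \emph{good} if
\begin{enumerate}
\item[(1)] it lies on no cycle of $\GG$;
\item[(2)] it is not connected in $\GG$ to another centre whose tile meets $vF$;
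\item[(3)] it has an active neighbour of every type.
\end{enumerate}
Goodness does not depend on the activity of any centre. Let $\Pi$ be the set of good active centres.

Each $v\in\Pi$ selects one active neighbour of each type, uniformly and independently. Its \emph{cell} $C_\alpha(v)$ is the set of members of $\Pi$ which selected the same hub of type $\alpha$. Write $\Sigma$ for the graph together with the activities and selections. It is an equivariant function of an i.i.d.\ field, and is therefore invariant and mixing. We write $\PP^o,\E^o$ for conditioning on $o\in\Pi$.

\begin{lemma}\label{cells}
Distinct members of a cell have disjoint tiles, and $C_\alpha(o)\subset K$. As $N\to\infty$,
\begin{equation}\label{density}
p_N:=\PP(o\in\Pi)\sim\lambda/N,\qquad \E^o|C_\alpha(o)|^{-1}\longrightarrow0.
\end{equation}
For fixed $N$, the probability that the centres $o$ and $g$ are connected in $\GG$ tends to zero as $g$ leaves finite sets.
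\end{lemma}
\begin{proof}
The first assertions follow from (2) and the definition of $K$. Since $\nu$ is symmetric, the expected number of simple paths from $o$ to $g\ne o$ through $L$ hubs is at most $(mN^6)^L\nu^{*2L}(g)$. With $g=o$, the same expression bounds the expected number of cycles through $o$ having $L$ hubs. By \eqref{walk},
\[
\kappa:=\sum_{L\ge1}(mN^6)^L\nu^{*2L}\quad\text{satisfies}\quad
\|\kappa\|_2\le\sum_{L\ge1}(mN^{-4})^L\le2mN^{-4}.
\]
This proves the last assertion. It also shows that (1) or (2) fails at $o$ with probability at most $\sum_{g\in FF^{-1}}\kappa(g)\le2mN^{-2}$. Condition (3) fails with probability at most $m\prod_a(1-N\nu(a))\le me^{-N}$. Hence $p_N\sim\lambda/N$.

Let each $v\in\Pi$ send mass $|C_\alpha(v)|^{-1}$ to the element $a$ for which it selected $(a,\alpha)$. An element receives at most one, and receives nothing if its hub of type $\alpha$ is inactive. By \eqref{mtp}, $p_N\E^o|C_\alpha(o)|^{-1}\le N^{-2}$.
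\end{proof}

\section{Replication and the transfer of finite blocks}\label{transfer}
A \emph{block} consists of a dimension $d$, a finite probability space $(\Omega,P)$, and mean-zero functions $h_1,\ldots,h_m:\Omega\to\{-1,1\}$, called \emph{tests}. Let $y$ be a vector of $d$ independent copies of a source. A coupling of $\omega\sim P$ with $y$ is \emph{admissible} if $y$ is independent of $h_\alpha(\omega)$ for each $\alpha$ separately. For $x:\Omega\to\R^d$, put
\[
b(x)=\sup\{\E\ip{x(\omega)}y:\ (\omega,y)\text{ admissible},\ y\text{ uniform on }\{-1,1\}^d\}.
\]
The next proposition turns this finite constrained problem into an invariant one. Each test will be constant on large cells, which makes it nearly independent of the source. Many replicas are placed over one forest, so that a coupling gains nothing by adapting the forest to the source.

\begin{proposition}[Transfer]\label{realize}
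Let $\Gamma$ be nonamenable, and fix a block and $0<\lambda\le1$. For all large $M$ there is a mixing field $\zeta=\zeta^M$ with values in $\{*\}\cup(\{1,\ldots,d\}\times\Omega)$ such that
\begin{equation}\label{theta}
\PP(\zeta_o=(i,\omega))=\theta_MP(\omega),\qquad\theta_M\longrightarrow\lambda e^{-\lambda}/d.
\end{equation}
For $x:\Omega\to\R^d$, define $\widehat x_g=x_i(\omega)$ if $\zeta_g=(i,\omega)$, and $\widehat x_g=0$ if $\zeta_g=*$. The following properties hold.
\begin{enumerate}
\item[(a)] If $(\omega,y)$ is admissible for a source $Y$ and $u(\omega)=\E[y\mid\omega]$, then some invariant coupling of $\zeta$ and $Y$ satisfies $\E[Y_o\mid\zeta]=\widehat u_o$.
\item[(b)] For every $x$,
\begin{equation}\label{upper}
\limsup_{M\to\infty}B^\Gamma_\eps(\widehat x)\le\frac\lambda d\bigl(b(x)+\lambda\E\|x\|_1\bigr).
\end{equation}
\item[(c)] If $\E[e^{\ip ax}\mid h_\alpha]\le e^{\|a\|_2^2}$ for all $\alpha$ and $a\in\R^d$, then $\E e^{\ip a{\widehat x}}\le e^{\|a\|_2^2}$ for all finitely supported $a\in\R^\Gamma$.
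\end{enumerate}
\end{proposition}
\begin{proof}
Apply Section~\ref{forest} with $N=dM$ and $F=\{f_{j,i}:j\le M,\ i\le d\}$.

\paragraph{Labels.}
Call two members of $\Pi$ adjacent if they lie in a common cell. Order a finite connected set $D\subset\Pi$ so that every initial segment is connected. Each point $w$ after the first shares exactly one of its selected hubs with its predecessors. Indeed, two such hubs would be joined by a path avoiding $w$, and $w$ would lie on a cycle.

Give the first point a label of law $P$. If $w$ shares a hub of type $\alpha$ with a predecessor $v$, draw $\omega_w$ from $P$ conditioned on $h_\alpha=h_\alpha(\omega_v)$. The resulting law is
\begin{equation}\label{labels}
2^{|D|-1}\prod_{v\in D}P(\omega_v)
\end{equation}
on the configurations for which each $h_\alpha$ is constant on the intersection of $D$ with every cell of type $\alpha$. It does not depend on the order. These laws are consistent, since an order of $D$ extends to any larger finite connected set. They therefore define a labelling of each component, with no choice of a root. Label different components independently.

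Given $\Sigma$, take $M$ independent copies $(\omega_{v,j})_{v\in\Pi}$, $j\le M$, of this labelling. The joint law with $\Sigma$ is invariant, and each single label has conditional law $P$.

\paragraph{The field.}
A site is \emph{clean} if it belongs to the tile of exactly one active centre. If $g=vf_{j,i}$ is clean and $v\in\Pi$, put $\zeta_g=(i,\omega_{v,j})$. At all other sites put $\zeta_g=*$. Each site belongs to $N$ tiles, so \eqref{theta} holds with
\[
\theta_M=Mp_N(1-\lambda/N)^{N-1}.
\]
For a finite $D\subset\Gamma$, the labels read on $D$ and $\gamma D$ belong to centres in $DF^{-1}$ and $\gamma DF^{-1}$. By Lemma~\ref{cells}, the probability that one component of $\GG$ meets both sets tends to zero as $\gamma$ leaves finite sets. Outside that event, $\zeta_D$ and $\zeta_{\gamma D}$ are independent given $\Sigma$. Since $\Sigma$ is mixing, so is $\zeta$.

\paragraph{Admissible couplings lift.}
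Given $\Sigma$ and the labels, draw vectors $y_{v,j}$ independently from the conditional laws of $y$ given $\omega=\omega_{v,j}$. Expose the pairs $(\omega_{v,j},y_{v,j})$ in an order as above. Given $\Sigma$ and the preceding pairs, the next one has the law of $(\omega,y)$, conditioned on at most one test. By admissibility its second component has the product law. Hence, given $\Sigma$, all coordinates of all $y_{v,j}$ are independent copies of $Y$.

If $\zeta_g$ was read from $(v,j,i)$, let $Y_g$ be the $i$th coordinate of $y_{v,j}$. Use fresh independent copies at the remaining sites. The field $Y$ is i.i.d., the coupling is invariant, and the mean of $Y_o$ given $\Sigma$ and the labels is $\widehat u_o$. This proves (a).

For (c), condition on $\Sigma$ and write $\ip a{\widehat x}=\sum_{v,j}\ip{a_{v,j}}{x(\omega_{v,j})}$, a finite sum with $\sum\|a_{v,j}\|_2^2\le\|a\|_2^2$. In each component enlarge the relevant centres to a finite connected set, and integrate the labels in reverse order. Each step contributes a factor of at most $\exp\|a_{v,j}\|_2^2$.

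\paragraph{Invariant couplings are admissible in the limit.}
For each $M$, take any invariant coupling of $\widehat x$ and $\eps$. Glue it over $\widehat x$ to $\Sigma$ and the labels. The signs may depend on all these objects. Now put $y_{v,j}=(\eps_{vf_{j,i}})_{i\le d}$, and let $Q_M$ be the average over $j\le M$ of the laws of $(\omega_{o,j},y_{o,j})$ under $\PP^o$. Its first marginal is $P$.

Split $\E\widehat x_o\eps_o$ according to the centre $f_{j,i}^{-1}$ from which $\zeta_o$ is read, and translate that centre to $o$. This gives
\[
\E\widehat x_o\eps_o=p_N\sum_{j,i}\E^o\bigl[\ind_{\{f_{j,i}\text{ clean}\}}x_i(\omega_{o,j})\eps_{f_{j,i}}\bigr].
\]
Under $\PP^o$, the event that $f_{j,i}$ is not clean has probability $1-(1-\lambda/N)^{N-1}\le\lambda$ and is independent of $\omega_{o,j}$. Therefore
\begin{equation}\label{palm}
\E\widehat x_o\eps_o\le Mp_N\Bigl(\int\ip{x(\omega)}y\,dQ_M+\lambda\E\|x\|_1\Bigr).
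\end{equation}
Since $Mp_N\to\lambda/d$, it remains to show that every limit point of $Q_M$ is admissible. Admissibility means that each $(h_\alpha(\omega),y)$ is uniform on $\{-1,1\}^{d+1}$. It thus suffices to prove
\begin{equation}\label{characters}
\int\chi(y)\,dQ_M\to0,\qquad\int h_\alpha(\omega)\chi(y)\,dQ_M\to0
\end{equation}
for every nonempty product $\chi$ of coordinates of $y$.

Let $\mathcal E$ be the event that the averages
\[
\frac1M\sum_j\chi(y_{o,j}),\qquad
\frac1M\sum_j\chi(y_{v,j})\chi(y_{w,j})\quad(v,w\in K,\ vF\cap wF=\emptyset)
\]
all have absolute value at most $M^{-1/3}$. This event depends only on $\eps$. Without conditioning, each expression is an average of $M$ independent signs. Hoeffding's inequality, \eqref{walk} and \eqref{density} give
\[
\PP^o(\mathcal E^c)\le\PP(\mathcal E^c)/p_N\le2p_N^{-1}(1+N^{2c_0})e^{-M^{1/3}/2}\longrightarrow0.
\]
The first limit in \eqref{characters} follows.

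For the second, let each $v\in\Pi$ distribute the mass $M^{-1}\sum_jh_\alpha(\omega_{v,j})\chi(y_{v,j})$ equally over its cell of type $\alpha$. Write $C=C_\alpha(o)$. The test is constant on $C$ in every replica, so \eqref{mtp} gives
\[
\int h_\alpha\chi\,dQ_M=\E^o\frac1M\sum_jh_\alpha(\omega_{o,j})\frac1{|C|}\sum_{v\in C}\chi(y_{v,j}).
\]
Apply Cauchy--Schwarz and expand the square. Distinct members of $C$ lie in $K$ and have disjoint tiles, so
\begin{align*}
\Bigl(\int h_\alpha\chi\,dQ_M\Bigr)^2
&\le\E^o\frac1{|C|^2}\sum_{v,w\in C}\frac1M\sum_j\chi(y_{v,j})\chi(y_{w,j})\\
&\le\E^o|C|^{-1}+M^{-1/3}+\PP^o(\mathcal E^c).
\end{align*}
This tends to zero by \eqref{density}, which proves (b).
\end{proof}

\section{A Riesz-product block}\label{riesz}
Let $k\ge2$, $n\ge1$ and $d=kn$. Take the uniform law on
\[
\Omega=\{\pm e_1,\ldots,\pm e_n\}^k\subset(\R^n)^k,
\]
and put $x(\omega)=\omega=(\omega_1,\ldots,\omega_k)$. Thus $\|x\|_1=\|x\|_2^2=k$. The tests are all the functions
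\begin{equation}\label{tests}
\omega\longmapsto\prod_{l\in L}\ip{a_l}{\omega_l},\qquad
L\subset\{1,\ldots,k\},\quad|L|\ge2,\quad a_l\in\{-1,1\}^n.
\end{equation}
For a source $Y$ with independent copies $Y_i$, write $s_n=\E\max_{i\le n}|Y_i|$.

\begin{lemma}\label{block}
For this block $b(x)\le1$. For every source there is an admissible coupling with $\E[y\mid\omega]=(s_n/k)x(\omega)$. If $n=1$, the hypothesis of Proposition~\ref{realize}(c) holds.
\end{lemma}
\begin{proof}
Write $y=(y_1,\ldots,y_k)$ with $y_l\in\R^n$. Consider an admissible coupling with signs, and put $\sigma_l=\ip{y_l}{\omega_l}\in\{-1,1\}$. Given the value of $y$, a product of at least two distinct $\sigma_l$ is one of the tests, and so has conditional mean zero. Hence
\[
0\le\E\prod_{l=1}^k(1-\sigma_l)=1-\E\ip{x(\omega)}y.
\]

For a general source, sample $y$ and an independent uniform index $l_*\le k$. Let $\omega_{l_*}$ be a uniformly chosen maximizer of $\ip\cdot{y_{l_*}}$ on $\{\pm e_i\}$. Choose the other $\omega_l$ uniformly and independently of everything else. By symmetry, $\omega$ is uniform and independent of $l_*$. Every test has a factor with $l\ne l_*$, and is therefore a uniform sign given $(y,l_*)$. The coupling is admissible. Symmetry under signed permutations gives $\E[y_l\mid\omega,l_*]=s_n\omega_l\ind_{\{l=l_*\}}$. Average over $l_*$.

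Finally let $n=1$. Condition on a test with index set $L$, and fix $l\in L$. Then $\omega_l$ is a uniform sign, and the vector of the other coordinates is uniform on $\{-1,1\}^{k-1}$. Cauchy--Schwarz bounds the conditional mean of $e^{\ip a\omega}$ by $\prod_i(\cosh2a_i)^{1/2}\le e^{\|a\|_2^2}$.
\end{proof}

\begin{proposition}\label{examples}
Let $\Gamma$ be nonamenable.
\begin{enumerate}
\item[(a)] For all $k\ge2$ and $n\ge1$ there are a centered mixing field $X$ with values in $\{-1,0,1\}$ and, for each source $Y$, an invariant coupling such that
\[
B_\eps^\Gamma(X)\le\frac{1+2/k}{k^3n},\qquad
\E[Y_o\mid X]=\frac{s_n}kX_o,\qquad
\E X_oY_o\ge\frac{1-1/k}{k^3n}\,s_n.
\]
\item[(b)] For every $k\ge2$ there is a centered mixing field $X$ with values in $\{-1,0,1\}$ such that, for all finitely supported $a$,
\[
B_\eps^\Gamma(X)\le\frac3{k^2},\qquad
\E X_o^2\ge\frac1{2k},\qquad
\E e^{\ip aX}\le e^{\|a\|_2^2}.
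\]
\end{enumerate}
\end{proposition}
\begin{proof}
Apply Proposition~\ref{realize} and Lemma~\ref{block}, with $X=\widehat x$. By \eqref{theta}, $X$ is centered and $\E X_o^2=k\theta_M$.

For (a), take $\lambda=k^{-2}$. The right side of \eqref{upper} is at most $(1+1/k)/(k^3n)$, and $\E X_oY_o=\theta_Ms_n$ with $\theta_M\to e^{-1/k^2}/(k^3n)$. For (b), take $n=1$ and $\lambda=1/k$. The right side of \eqref{upper} is at most $2/k^2$, and $k\theta_M\to e^{-1/k}/k$. In both cases fix a sufficiently large $M$.
\end{proof}

\section{Completion of the nonamenable case}\label{finish}
\begin{proof}[Proof of Theorem~\ref{main}(b)]
The choice $V=X$ gives $J^\Gamma_{\beta,Y}(X)\le B_Y^\Gamma(X)$. If $|X_o|\le1$ and $B_W^\Gamma(X)\le\delta$, then \eqref{trunc} with $p=\log(1/\delta)$ gives
\[
\frac{B_Y^\Gamma(X)}{\delta q_Y(p)}\le\frac{q_Y(p_0)}{q_Y(p)\E|W|}+\frac1{q_W(p_0)}+\frac1p.
\]
Let $\delta\downarrow0$ and then $p_0\to\infty$. Since $q_Y(p)\to\infty$ and $q_W(p_0)\to\beta$, this proves the upper bound for both functionals.

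For the lower bound, note that $s_n=\E q_Y(E^*)$, where $E^*$ is the maximum of $n$ independent exponentials. Jensen gives $s_n\le q_Y(1)(1+\log n)$. Also $E^*/\log n\to1$ in probability, and \eqref{quantile} gives
\[
s_n\ge q_Y(\log n)\,\E\min(1,E^*/\log n)=(1-o(1))q_Y(\log n).
\]
For large $n$ put
\[
k=\lceil\log^2n\rceil,\qquad\delta_n=\beta\,\frac{1+2/k}{k^3n},
\]
and take $X$ from Proposition~\ref{examples}(a). By \eqref{signs}, $B_W^\Gamma(X)\le\delta_n$. Eventually $s_n/k\le\beta$, so Lemma~\ref{witness} gives
\[
J^\Gamma_{\beta,Y}(X)\ge\frac{1-1/k}{k^3n}\,s_n\ge(1-o(1))\frac{\delta_n}\beta q_Y(\log n).
\]
The sequence $\delta_n$ decreases to zero, with $\delta_{n+1}/\delta_n\to1$ and $\log(1/\delta_n)\sim\log n$. For small $\delta$, choose the first $n$ with $\delta_n\le\delta$. Then $\delta_n\sim\delta$, and $q_Y(\log n)\sim q_Y(\log(1/\delta))$ by \eqref{quantile}. This proves \eqref{sharp}. None of the error terms depends on the group.
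\end{proof}

\begin{proof}[Proof of Theorem~\ref{rd}(b)]
Use the block with $d=1$, the uniform law on $\{-1,1\}^2$, and the two tests $\omega_1,\omega_2$. For $x=(\omega_1+\omega_2)/2$ we have $b(x)=0$ and $\E|x|=1/2$. Let $\lambda\le1/4$ and $X=\widehat x$. For large $M$, \eqref{upper} gives $B^\Gamma_\eps(X)\le\lambda^2$. By \eqref{crude},
\[
B_Y^\Gamma(X)\le6\lambda^2\log(1/\lambda).
\]
On the other hand, $y=\omega_1\omega_2$ is an admissible coupling with a sign. In the invariant coupling which it induces,
\[
\E\tau(X_o)\eps_o=\theta_M\E[\tau(x)\omega_1\omega_2]
=\theta_M\Bigl(\frac{\tau(1)+\tau(-1)}4-\frac{\tau(0)}2\Bigr)=\frac34\theta_M.
\]
For large $M$ this is at least $\lambda/2$, so $B_Y^\Gamma(\tau X)\ge\lambda\E|Y|/2$ by \eqref{signs}. Taking $\lambda$ small proves the first assertion.

The map $\tau$ puts the invariant self-couplings of $X$ and of $\tau X$ in bijection and preserves $\II$. Moreover $|\tau(a)-\tau(a')|\le2|a-a'|$ on $\{-1,0,1\}$. A change of scale in \eqref{R} therefore gives $\RR^{\II}_\psi(\tau X)\le2\RR^{\II}_\psi(X)$. This is incompatible with a two-sided comparison.
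\end{proof}

\begin{proof}[Proof of strictness in Theorem~\ref{dual}]
We use one observation twice. Let $A$ be a source, and let $X^j$, $j\ge1$, be independent nonzero centered mixing fields bounded by one. Suppose that $0<c_j\le1$ and
\begin{equation}\label{gap}
B_A^\Gamma(X^j)\le4^{-j}c_j\E(X_o^j)^2.
\end{equation}
Then $U=\sum_j2^{-j}c_jX^j$ is bounded and mixing, and is not invariantly dominated by $A$. Indeed, glue a coupling with $\E[CA_o\mid U]=U_o$ to the sequence $(X^j)$ over $U$. We would obtain
\[
2^{-j}c_j\E(X_o^j)^2=\E X_o^jU_o=C\E X_o^jA_o\le C4^{-j}c_j\E(X_o^j)^2,
\]
which is false for large $j$.

First take $A=\eps$. Use Proposition~\ref{examples}(a) with $Y=G$, $k=\lceil\log^2n\rceil$ and $c_j=s_n/k$. Since $s_n\to\infty$, we can choose $n=n_j$ so that $c_j\le1$ and \eqref{gap} holds. Take the associated couplings $(X^j,G^j)$ independently. The field $G=\sqrt3\sum_j2^{-j}G^j$ is standard Gaussian, and $\E[G_o\mid U]=\sqrt3\,U_o$. Thus $U$ satisfies (ii) but not (i).

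Next take $A=G$, $c_j=1$, and the fields of Proposition~\ref{examples}(b). By \eqref{crude}, their Gaussian pairing is $O(k^{-2}\log k)$, while their variance is at least $1/(2k)$. Hence \eqref{gap} holds for large $k=k_j$. Independence gives $\E e^{\ip aU}\le e^{\|a\|_2^2/3}$. Thus $U$ satisfies (iii) but not (ii).
\end{proof}

\section{Examples and scope}
For $(W,Y)=(\xi^\beta,Z)$, the right side of \eqref{sharp} is $(1+o(1))\beta^{-1}\delta\log(1/\delta)$. For $(W,Y)=(\eps,G)$ it is $(1+o(1))\delta\sqrt{2\log(1/\delta)}$. Both formulas hold on nonamenable torsion groups as well as on free groups. For $\Gamma=\mathbb Z$, the quantity $\E X_o^2+\E Y_o^2-2B_Y^\Gamma(X)$ is the quadratic stationary transport cost of \cite{GNS}, and Theorem~\ref{rd}(a) determines its correlation term up to universal factors.

There is also a finite-dimensional consequence. The subgaussian comparison theorem \cite{vH} gives, for each finitely supported vector with $\E e^{\ip aS}\le e^{\|a\|_2^2}$, a coupling with $\E[CG_i\mid S]=S_i$. For no fixed $C$ can these couplings be chosen so as to commute with both relabelling and deletion of coordinates. Such a choice, applied to the finite restrictions of a field from Proposition~\ref{examples}(b), would extend to an invariant coupling with $C\E X_oG_o=\E X_o^2$. By \eqref{crude} this is impossible for large $k$.

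The theorems concern a countable group acting on itself. We make no claim about actions with nontrivial stabilizers. The counterexamples are mixing, but we do not know whether Theorem~\ref{main}(b) remains true when $X$ is required to be a factor of an i.i.d.\ field.

\paragraph{Earlier work and external inputs.}
The rate-distortion integral is due to Liu \cite{Liu} for Gaussian sources, to Liu and Zadik \cite{LZ} for signs, and to Hu, Wang and Wu \cite{HWW} for log-concave tails. The functional \eqref{J} is modelled on the orbit functional of \cite{BMM}. The input \eqref{input3} is a dual form of the Bernoulli theorem; the version in \cite{BM} rests on Zhao's convex comparison theorem for log-concave vectors \cite{Zhao}. Those results place no invariance constraint on the couplings. The averaging in Section~\ref{amenable} is a standard technique, and the depth of the amenable statements lies in the cited inputs.

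Mester \cite{Mester} showed by mass transport that, on a particular Cayley graph, a monotone coupling need not have an invariant version. Ray and Spinka \cite{RS} characterized amenability by domination properties of percolation and of the Ising model. Theorem~\ref{main} differs from these results in that it compares two optimization problems which are both invariant. The principle that nonamenable groups carry free structure in a measurable sense is that of Gaboriau and Lyons \cite{GL}, although we do not use their theorem. Taking convolution powers to make percolation tree-like goes back to Pak and Smirnova-Nagnibeda \cite{PS}, and the product in Lemma~\ref{block} is the classical Riesz product. The contributions here are the transfer proposition, the block which separates bounded from unbounded sources, and the resulting characterizations with the sharp loss \eqref{sharp}.

\end{document}
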